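# Optimal Transformations against Whitebox Attacks Are Randomized Discretizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Liang proposed to defend a pre-trained classifier by sending each pixel, at random, to one of a few colors. We prove that this design is forced by optimality. For grayscale images with $n$ independent pixels from a continuous positive density, we maximize the certified $\ell_\infty$ radius, as $n\to\infty$, over all stochastic transformations of the whole image with mean squared distortion $D$. Although nothing in this problem is discrete, its solution is a unique pixelwise rule with a finite palette of $O(1/D)$ colors. No transformation certifies an asymptotically larger radius. Any transformation that comes close must nearly reproduce the same palette and assignment frequencies. Both statements hold image by image, outside a set of probability $e^{-\Omega(\sqrt n)}$, and the order $\sqrt n$ is sharp. One transformation attains the optimum without knowing the density.

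## 1 Introduction

A stochastic input transformation can protect any classifier without retraining. If a clean image and its perturbation produce nearly the same distribution of outputs, then no classifier can treat them very differently. Zhang and Liang [1] used this principle to certify *randomized discretization* (RandDisc). Their defense chooses a palette from a few noisy pixels, adds Gaussian noise to every pixel, and rounds to the palette. On ImageNet, its KL divergence bound was about a third of the bound for Gaussian noise alone.

Later theory has concentrated on additive noise [2, 3]. For additive noise of bounded variance, the certified $\ell_\infty$ radius is $O(n^{-1/2})$ [4, 5, 6], and Gaussian noise with an input-dependent variance also meets a dimension barrier [7]. These results do not say whether discretization is the right idea. A competitor could keep a continuum of colors, process all pixels jointly, or give up on most images in order to protect the others.

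We compare discretization with all such competitors at once. The only restriction is that the output stay close to the input, which is what allows a pre-trained classifier to be reused. We find the optimal radius, including its constant, and prove three things about it.

1. **The optimum is discrete and unique.** It uses finitely many colors. Allowing more colors, or a continuum, gains nothing.
2. **Nothing else is optimal.** A nearly optimal transformation must put almost all output pixels near these colors, with prescribed frequencies. We assume no smoothness, independence or computational bound for it.
3. **Giving up on most images does not help.** Beyond the optimal radius, the largest fraction of images that can be certified is $e^{-\Theta(\sqrt n)}$.

The palette lies in the zero set of an entire function attached to a Schrödinger equation, which is why it is finite. The statements about arbitrary transformations come from a random attack. Its analysis survives reweighting toward any set of images of probability $e^{-c_0\sqrt n}$, for a small constant $c_0$.

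## 2 Background

An image is a point $x\in[0,1]^n$. A *transformation* $T$ is any Markov kernel from $[0,1]^n$ to itself. We write $T_x$ for its output distribution and $T_xf$ for the expectation of $f$ under $T_x$. Outputs outside the cube can be clipped, which harms neither robustness nor distortion. The attacker knows $T$ and the classifier, but not the fresh randomness of $T$.

**Certified radius.** Fix $\delta\in(0,1)$ and define
$$
\mathrm{TV}_T(x,\epsilon)=\sup_{x'\in[0,1]^n,\ \|x'-x\|_\infty\le\epsilon}\|T_x-T_{x'}\|_{\rm TV},
\qquad
r_T(x)=\sup\{\epsilon:\mathrm{TV}_T(x,\epsilon)\le\delta\}.
$$
The *margin* of a classifier is the probability of the correct label minus the largest probability of another label. A perturbation lowers the margin by at most twice the total variation distance, and some binary classifier attains this bound. Thus $r_T(x)$ is exactly the radius within which no classifier loses more than $2\delta$ of its margin. The certificate of [1] bounds it from below through Pinsker's inequality.

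Let $\Phi$ be the standard normal distribution function and put $q_\delta=2\Phi^{-1}(\frac{1+\delta}2)$. Gaussian noise of variance $\sigma^2$ certifies the radius $q_\delta\sigma/\sqrt n$.

**Images and distortion.** The pixels of the random image $X$ are independent with law $\mu$, which has a continuous density $p>0$ on $[0,1]$. Section 5 treats spatially structured scenes. Fix $0<D<\mathrm{Var}(\mu)$.

Let $\mathcal P$ be the compact space of probability measures on $[0,1]^2$, with the Wasserstein distance $W_1$. For images $x,y$, the *joint histogram* $\gamma_{x,y}\in\mathcal P$ is the empirical distribution of the pairs $(x_i,y_i)$. We also use $x,y$ for single pixel values, and put $d(\gamma)=\int(x-y)^2d\gamma$. We call $T$ *$\zeta$-faithful at $x$* if
$$
\Pr_{Y\sim T_x}\big[d(\gamma_{x,Y})>D+\zeta\big]\le\zeta .
$$

## 3 Stochastic transformations

**Discretization rules.** A *rule* $w$ consists of a finite palette $C\subset[0,1]$ and positive, continuously differentiable functions $(w_c)_{c\in C}$ that sum to one. It replaces each pixel $x_i$, independently, by the color $c$ with probability $w_c(x_i)$. RandDisc with fixed centers is a rule. Put
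$$
I_w(x)=\sum_c\frac{w_c'(x)^2}{w_c(x)},\qquad d_w(x)=\sum_c(x-c)^2w_c(x).
$$
The *cost* of $w$ is its average Fisher information $\int I_w\,d\mu$, and its *distortion* is $\int d_w\,d\mu$. We write $\gamma_w\in\mathcal P$ for the joint law of a pixel drawn from $\mu$ and its color.

**Adaptive discretization.** The transformation $T^{\rm ad}$ has the same two stages as RandDisc. List all rules with rational colors whose weights are a softmax of polynomials with rational coefficients.

1. Sample $s=\lceil\sqrt n\rceil$ pixels with replacement, add Gaussian noise of standard deviation $\tau=n^{-1/8}$, and clip to $[0,1]$. Among the first $M_n$ rules, keep those whose sample average of $d_w$ is at most $D$. Choose the one with the least sample average of $I_w$, or the first listed rule if none is kept.
2. Apply the chosen rule to every pixel.

The sequence $M_n\to\infty$ is fixed in Section 4.3. The transformation depends on $D$, but not on $p$ or $\delta$.

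## 4 Theoretical analysis

Let $J$ be the infimum of the cost over rules with distortion at most $D$, and put $R=q_\delta/\sqrt J$.

**Theorem 1.**

**(a)** *We have $J>0$, and exactly one rule $w^*$ attains the infimum. Its palette has at most*
$$
\frac{28}{D}\Big(\int_0^1\frac{dx}{p(x)}\Big)^{1/2}
$$
*colors.*

**(b)** *For every $\zeta>0$, with probability tending to one, $T^{\rm ad}$ is $\zeta$-faithful at $X$ and $\sqrt n\,r_{T^{\rm ad}}(X)\ge R-\zeta$.*

*Moreover, for every $\eta>0$ there are $\zeta,c_0,n_0>0$ with the following property. For every $n\ge n_0$ and every transformation $T$, there is a set of images of probability at most $e^{-c_0\sqrt n}$ such that, at each $x$ outside this set where $T$ is $\zeta$-faithful:*

**(c)** $\sqrt n\,r_T(x)\le R+\eta$;

**(d)** *if $\sqrt n\,r_T(x)\ge R-\zeta$, then $\Pr_{Y\sim T_x}[W_1(\gamma_{x,Y},\gamma_{w^*})\ge\eta]\le\eta$.*

Part (d) is the sense in which every optimal transformation is a randomized discretization. When $W_1(\gamma_{x,Y},\gamma_{w^*})<\eta$, the output pixels are within average distance $\eta$ of the optimal palette. Each range of input values is also divided among the colors in approximately the proportions given by $w^*$.

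### 4.1 The optimal rule

We first extend the cost to arbitrary joint laws. A *probe* is a function $m$ on $[0,1]^2$ such that $m$ and $\partial_xm$ are continuous and $m(0,y)=m(1,y)=0$. Define
$$
\mathcal I(\gamma)=\sup_m\int\Big(-\frac{2\,\partial_xm(x,y)}{p(x)}-\frac{m(x,y)^2}{p(x)^2}\Big)d\gamma. \tag{1}
$$
This functional is nonnegative, convex and lower semicontinuous. For a rule, integration by parts gives
$$
\mathcal I(\gamma_w)=\sup_m\sum_c\int\Big(2m(x,c)\,w_c'-\frac{m(x,c)^2w_c}{p}\Big)dx\le\int I_w\,d\mu. \tag{2}
$$
Let $\Gamma\subset\mathcal P$ consist of the measures with first marginal $\mu$, and let $\Gamma_D=\{\gamma\in\Gamma:d(\gamma)\le D\}$. Both sets are compact.

**Proposition 1.** *The functional $\mathcal I$ has a unique minimizer on $\Gamma_D$. It is the joint law of a rule $w^*$ with distortion $D$ and cost $\mathcal I(\gamma_{w^*})>0$, whose palette satisfies the bound in Theorem 1(a). There are $\lambda>0$ and a continuous function $V$ such that each $w^*_c$ is a multiple of $u_c^2$, where $u_y$ solves*
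$$
4(pu_y')'=p\,\big(\lambda(x-y)^2-V\big)u_y,\qquad u_y(0)=1,\quad u_y'(0)=0. \tag{3}
$$

Together with (2), this proves Theorem 1(a) and shows that $J=\min_{\Gamma_D}\mathcal I$.

#### 4.1.1 Proof of Proposition 1

**The multiplier.** Put $J(t)=\min_{\Gamma_t}\mathcal I$, a convex nonincreasing function. Add Gaussian noise of variance $t$ and clip. The calculation in (2), with the sum replaced by an integral over the unclipped value, gives $J(t)\le1/t$. Always returning the mean $\bar\mu$ of $\mu$ gives $J(\mathrm{Var}\,\mu)=0$.

Suppose that $\gamma\in\Gamma$ has $\mathcal I(\gamma)=0$. By scaling $m$, we get $\int(\partial_xm/p)\,d\gamma=0$ for every probe. The probe $(y-\bar\mu)\int_0^x(t-\bar\mu)p(t)\,dt$ shows that input and output are uncorrelated, so $d(\gamma)\ge\mathrm{Var}\,\mu$. Hence $J(D)>0$.

Let $-\lambda$ be a subgradient of $J(\cdot)$ at $D$. Comparing with the values at $\mathrm{Var}\,\mu$ and $D/2$ gives
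$$
0<\lambda\le4/D^2.
$$
Every minimizer of $\mathcal I$ on $\Gamma_D$ has distortion $D$ and minimizes $\mathcal I+\lambda d$ on $\Gamma$. We will identify the unique minimizer of the latter problem.

**The potential.** Let $C_N=\{0,1/N,\dots,1\}$. Among $H^1$ maps $\psi$ from $[0,1]$ to the unit sphere of $\mathbb R^{C_N}$, minimize
$$
\int\sum_{c\in C_N}\big(4\psi_c'^2+\lambda(x-c)^2\psi_c^2\big)\,p\,dx .
$$
A minimizer exists by weak compactness in $H^1$ and the compact embedding into continuous functions. Let $V_N(x)\ge0$ be the sum inside the integral at this minimizer. Comparison with a constant map gives $\int V_Np\le\lambda$. Variations tangent to the sphere give
$$
4(p\psi_c')'=p\big(\lambda(x-c)^2-V_N\big)\psi_c,\qquad \psi'(0)=\psi'(1)=0. \tag{4}
$$
Integrating (4) yields $\|p\psi'\|_2\le\lambda/2$ at every $x$. So the functions $V_N$ are uniformly bounded. By (4) again, $\psi$ and $p\psi'$ are Lipschitz uniformly in $N$. Therefore the $V_N$ are equicontinuous, and a subsequence converges uniformly to some $V\ge0$ with $\int Vp\le\lambda$.

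Take $h\in H^1$ and $y\in C_N$. Consider the map $(\psi\cos(th),\sin(th))$, whose extra coordinate has color $y$. The two coordinates of color $y$ can be replaced by their Euclidean norm without increasing the objective. So this map does no better than $\psi$. Its integrand is $p$ times
$$
V_N\cos^2(th)+4t^2h'^2+\lambda(x-y)^2\sin^2(th).
$$
Letting $t\to0$ and then $N\to\infty$ gives
$$
Q_y(h):=\int\big(4h'^2+(\lambda(x-y)^2-V)h^2\big)p\,dx\ge0
\qquad(y\in[0,1],\ h\in H^1). \tag{5}
$$

For complex $y$, define $u_y$ by (3) and put $F(y)=p(1)u_y'(1)$. Both are entire in $y$. Let $Z$ be the set of zeros of $F$ in $[0,1]$.

By (4), $\psi_c$ equals $\psi_c(0)$ times the solution of (3) with potential $V_N$ and $y=c$. If $\psi_c(0)\ne0$, that solution has derivative zero at $1$. Along a further subsequence, the probability measures with mass $\psi_c(0)^2$ at $c$ converge to a probability measure $\alpha$. Solutions of (3) depend continuously on the potential, uniformly for $y\in[0,1]$. Hence
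$$
\alpha(Z)=1,\qquad \int u_c(x)^2\,\alpha(dc)=1\quad\text{for all }x. \tag{6}
$$

Let $e(y)=\min_hQ_y(h)/\int h^2p$ be the lowest Neumann eigenvalue. It is continuous in $y$, and nonnegative on $[0,1]$ by (5). By Sturm–Liouville theory it is simple and has a strictly positive eigenfunction $\tilde u_y$. We take $\tilde u_y$ to be the solution of (3) with $V+e(y)$ in place of $V$. Since $F(y)=0$ says that zero is a Neumann eigenvalue, $Z$ is the zero set of $e$ in $[0,1]$. In particular, $u_c=\tilde u_c>0$ for $c\in Z$.

**The palette is finite.** For $c\in Z$, the Wronskian $p(u_{-2}'u_c-u_{-2}u_c')$ vanishes at $0$ and has derivative
$$
\tfrac\lambda4\,p\,\big((x+2)^2-(x-c)^2\big)\,u_{-2}u_c .
$$
The difference of squares is at least $3$. So $u_{-2}/u_c$ increases from $1$, and evaluating the Wronskian at $1$ gives
$$
F(-2)\,u_c(1)\ge\tfrac{3\lambda}4\int pu_c^2 .
$$
Integrate against $\alpha$. By (6) and Cauchy–Schwarz, $\int u_c(1)\,d\alpha\le1$. Therefore $F(-2)\ge3\lambda/4$.

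For an upper bound, write (3) as $(pu_y')'=P_yu_y$. If $|y+2|\le6$, then $|x-y|\le9$, so $\int|P_y|\le M:=82\lambda/4$. Put $\varrho=\int1/p$. Grönwall's inequality for $\sqrt{M/\varrho}\,|u_y|+|pu_y'|$ gives
$$
|u_y(x)|\le e^{2\sqrt{M\varrho}},\qquad |F(y)|\le Me^{2\sqrt{M\varrho}}. \tag{7}
$$
The set $Z$ lies in the disc $|y+2|\le3$. Jensen's formula now gives
$$
|Z|\le\log_2\frac{82}3+\frac{2\sqrt{82\varrho}}{D\log2}\le\frac{28\sqrt\varrho}{D},
$$
where we used $\varrho\ge1$ and $D<1/4$. Thus $\alpha$ is a finite sum of atoms $\alpha_c$. By (6), the functions $w_c^*=\alpha_cu_c^2$ with $\alpha_c>0$ form a rule.

**Optimality.** For $c\in Z$ we have $Q_c(u_c)=0$. Summing with weights $\alpha_c$ gives
$$
\int I_{w^*}\,d\mu+\lambda d(\gamma_{w^*})=\int V\,d\mu .
$$
The function $m^*(x,y)=2p\,\tilde u_y'/\tilde u_y$ is a probe, and the eigenvalue equation gives
$$
-\frac{2\,\partial_xm^*}p-\frac{(m^*)^2}{p^2}=V(x)+e(y)-\lambda(x-y)^2 .
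$$
Therefore every $\gamma\in\Gamma$ satisfies
$$
\mathcal I(\gamma)+\lambda d(\gamma)\ge\int V\,d\mu+\int e(y)\,d\gamma. \tag{8}
$$
By (2) and (8), $\gamma_{w^*}$ is a minimizer, and the cost of $w^*$ equals $\mathcal I(\gamma_{w^*})$.

Let $\gamma$ be any minimizer. By (8), its output lies in $Z$ almost surely, and $m^*$ attains the supremum in (1). Let $\bar w_c(x)$ be the conditional probability of $c\in Z$ under $\gamma$. Perturb $m^*$ by a multiple of $h(x)$ times a continuous function of $y$ that equals $1$ at $c$ and $0$ on the rest of $Z$. Stationarity gives
$$
0=\int\Big(h'+\frac{2hu_c'}{u_c}\Big)\bar w_c\,dx=\int(hu_c^2)'\,\frac{\bar w_c}{u_c^2}\,dx
$$
for every $h\in C^1$ that vanishes at both endpoints. Hence $\bar w_c=\bar\alpha_cu_c^2$ almost everywhere, for constants $\bar\alpha_c$ with $\sum_c\bar\alpha_cu_c^2\equiv1$.

**Uniqueness.** It remains to show that the functions $u_c^2$, $c\in Z$, are linearly independent. Expand
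$$
u_y(x)=\sum_{k\ge0}a_k(x)(-y)^k,\qquad u_y(x)^2=\sum_{k\ge0}f_k(x)(-y)^k .
$$
Variation of constants around the equation with $y=0$ gives $a_{-1}=0$, $a_0=u_0$ and
$$
a_k(x)=\int_0^xK(x,t)\big(a_{k-2}(t)+2t\,a_{k-1}(t)\big)dt\qquad(k\ge1).
$$
Here $K(\cdot,t)$ solves that equation with value $0$ and derivative $\lambda/4$ at $t$. Near the origin, $K(x,t)\asymp x-t$ and $u_0\asymp1$.

Put $\omega(k)=k$ for even $k$ and $\omega(k)=k+2$ for odd $k$. By induction, $a_k(x)$ is positive and of exact order $x^{\omega(k)}$ as $x\downarrow0$. The same then holds for $f_k=\sum_la_la_{k-l}$. The orders $\omega(k)$ are all distinct.

We also need a bound that is uniform in $k$. Apply the argument for (7) on $[0,x]$ with $|y|=1/x$. There $\int_0^x|P_y|=O(1/x)$ and $\int_0^x1/p=O(x)$, so $|u_y(x)|=O(1)$. Cauchy's estimate gives $|f_k(x)|=O(x^k)$, uniformly in $k$.

Now suppose that $\sum_c\beta_cu_c^2\equiv0$. Then $\sum_kf_k(x)N_k\equiv0$, where the moments $N_k=\sum_c\beta_c(-c)^k$ are bounded. If some $N_k$ were nonzero, the nonzero term with the least $\omega(k)$ would dominate the rest of the series as $x\downarrow0$. So all moments vanish, and $\beta=0$ by the Vandermonde determinant. ∎

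### 4.2 Lower bound on the total variation distance

The next proposition says that the joint histogram of input and output already limits robustness, however the output was produced. For a continuous function $j:\mathcal P\to[0,\infty)$, put
$$
\Theta_a(x)=\mathbb E_{Y\sim T_x}\,\Phi\Big(\frac a2\sqrt{j(\gamma_{x,Y})}\Big)-\Phi\Big(-\frac a2\sqrt{\min j}\Big).
$$

**Proposition 2.** *Suppose that $j<\mathcal I$ on $\Gamma_D$, and let $a,\eta>0$. There are $\zeta,c_0,n_0>0$ such that the following holds for every $n\ge n_0$ and every $T$. Outside a set of probability $e^{-c_0\sqrt n}$, each $x$ at which $T$ is $\zeta$-faithful satisfies*
$$
\mathrm{TV}_T(x,a/\sqrt n)\ge\Theta_a(x)-\eta. \tag{9}
$$

The attack below is reversible, so the clean and perturbed images can be analyzed in the same way. Its steps have a density, which allows integration by parts even after reweighting toward a rare set of images.

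#### 4.2.1 Proof of Proposition 2

**Choosing probes.** For each $\gamma\in\Gamma_D$, some probe makes the integral in (1) exceed $j(\gamma)$. We may assume that it vanishes for $x$ near $0$ and $1$. Indeed, $|m|=O(\min(x,1-x))$, so cutting it off keeps $\partial_xm$ bounded, and dominated convergence applies. The strict inequality persists in a neighborhood of $\gamma$ in $\mathcal P$.

By compactness, there are finitely many such probes $m_\ell$ and continuous functions $\chi_\ell:\mathcal P\to[0,1]$ with these properties:

- $\sum_\ell\chi_\ell\le1$, with equality on a neighborhood $\mathcal U$ of $\Gamma_D$;
- the strict inequality for $m_\ell$ holds on the closed support of $\chi_\ell$.

Choose a $C^1$ function $b$, compactly supported in $(0,1)$, with $0\le b<p$. We take it positive and uniformly close to $p$ on a closed interval containing the $x$-supports of all the probes. Put
$$
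\phi_\ell=\frac{m_\ell}b,\qquad A_\ell(\gamma)=-\int\frac{\partial_xm_\ell}p\,d\gamma,\qquad B_\ell(\gamma)=\int\frac{m_\ell^2}{bp}\,d\gamma,
$$
with $0/0=0$. If $b$ is close enough to $p$ and $\sigma>0$ is small enough, then $2A_\ell-B_\ell-\sigma^2\ge j$ on the support of $\chi_\ell$. The arithmetic–geometric mean inequality gives
$$
\frac{A_\ell}{\sqrt{B_\ell+\sigma^2}}\ge\sqrt j\qquad\text{on the support of }\chi_\ell. \tag{10}
$$

**The attack.** Let $g$ be an even, continuous, positive probability density on $[-1,1]$, with variance $v$. Choose $v$ close to $1$ and $a'<a$ close to $a$, so that $a_0=a'\sqrt v$ satisfies $\Theta_{a_0}\ge\Theta_a-\eta/4$. Since $j$ is bounded, this choice does not depend on $T$ or $n$. Put $\epsilon=a'/\sqrt n$.

Draw the pairs $(X_i,X_i')$ independently, as follows.

- With probability $\int b$, pixel $i$ is *active*. Draw a midpoint $z_i$ with density proportional to $b$ and an independent step $\xi_i\sim g$. Set $X_i=z_i-\epsilon\xi_i/2$ and $X_i'=z_i+\epsilon\xi_i/2$.
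- Otherwise set $\xi_i=0$, and draw $X_i=X_i'=z_i$ with density proportional to $p(x)-\int b(x+\epsilon\xi/2)g(\xi)\,d\xi$.

For large $n$ the last function is nonnegative and all pixels lie in $[0,1]$. The pair $(X,X')$ is exchangeable, both marginals are $\mu^{\otimes n}$, and $\|X-X'\|_\infty\le\epsilon$. Given $X_i=x_i$, the probability that $i$ is active with step in $d\xi$ is
$$
\frac{b(x_i+\epsilon\xi/2)\,g(\xi)}{p(x_i)}\,d\xi. \tag{11}
$$
To each pair $(X,X')$ we attach a test $f:[0,1]^n\to[0,1]$:
$$
S_\ell(y)=\frac1{\sqrt n}\sum_i\xi_i\,\phi_\ell(z_i,y_i),\qquad
f(y)=\sum_\ell\chi_\ell(\gamma_{z,y})\,\Phi\Big(-\frac{S_\ell(y)}{\sigma\sqrt v}\Big).
$$
Exchanging $X$ and $X'$ fixes $z$ and changes the sign of $S_\ell$.

**A central limit theorem under reweighting.** Fix images $x,y$ and $\beta\in[0,1]$. Let $H>0$ be a function on images such that $\log H$ is $\beta n$-Lipschitz in $\ell_\infty$. Let $\mathbb E'$ denote expectation over the attack given $X=x$, reweighted by $H(X')$ and normalized. We claim that
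$$
\mathbb E'\,\Phi\Big(-\frac{S_\ell(y)}{\sigma\sqrt v}\Big)
=\Phi\Big(\frac{a_0}2\,\frac{A_\ell(\gamma_{x,y})}{\sqrt{B_\ell(\gamma_{x,y})+\sigma^2}}\Big)+O(\beta)+o(1). \tag{12}
$$
The error terms are uniform in $x,y,H$ and $\beta$.

We use Stein's method [20] and drop the index $\ell$. Put $\kappa(\xi)=g(\xi)^{-1}\int_\xi^1tg(t)\,dt$. This function is bounded and vanishes at $\pm1$. It satisfies $(\kappa g)'=-\xi g$ and $\int\kappa g=v$.

Let $\Psi$ be bounded, with a bounded derivative. For an active pixel $i$, with all other pixels fixed, integration by parts gives
$$
\int\xi_i\,\phi\,\Psi(S)\,H\,b\,g\,d\xi_i=\int\kappa g\;\partial_{\xi_i}\big[m\,\Psi(S)\,H\big]\,d\xi_i .
$$
Here $m,\phi$ are evaluated at $(z_i,y_i)$ and $b$ at $z_i=x_i+\epsilon\xi_i/2$. The three derivatives satisfy
$$
\partial_{\xi_i}m=\frac\epsilon2\,\partial_xm,\qquad
\partial_{\xi_i}S=\frac{\phi+O(\epsilon)}{\sqrt n},\qquad
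\sum_{i\text{ active}}|\partial_{\xi_i}\log H|\le\beta n\epsilon\quad\text{a.e.}
$$
Sum over $i$ and divide by $\sqrt n$. By (11),
$$
\mathbb E'[S\Psi(S)]=\mathbb E'\Big[-\frac{a'}2\hat A\,\Psi(S)+\hat B\,\Psi'(S)\Big]+O(\beta+n^{-1/2}),
$$
where
$$
\hat A=-\frac1n\sum_{i\text{ active}}\kappa(\xi_i)\frac{\partial_xm(z_i,y_i)}{b(z_i)},\qquad
\hat B=\frac1n\sum_{i\text{ active}}\kappa(\xi_i)\,\phi(z_i,y_i)^2 .
$$

Before reweighting, $\hat A$ and $\hat B$ are averages of $n$ independent bounded terms. By (11), their means are $vA+o(1)$ and $vB+o(1)$, with $A,B$ evaluated at $\gamma_{x,y}$. By Hoeffding's inequality, a deviation of $n^{-1/8}$ has probability $e^{-\Omega(n^{3/4})}$. Reweighting multiplies probabilities by at most $e^{2\beta n\epsilon}=e^{O(\sqrt n)}$, so such deviations remain negligible. With $\nu=-va'A/2$, we obtain
$$
\mathbb E'\big[(S-\nu)\Psi(S)-vB\,\Psi'(S)\big]=O(\beta)+o(1). \tag{13}
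$$

Now let $G(t)=\Phi(-t/(\sigma\sqrt v))$, let $N$ be standard normal, and take
$$
\Psi(t)=\int_0^1\mathbb E\,G'\Big(\nu+r(t-\nu)+\sqrt{(1-r^2)vB}\,N\Big)dr .
$$
Then $|\Psi|\le\|G'\|_\infty$ and $|\Psi'|\le\|G''\|_\infty$. Gaussian integration by parts gives
$$
(t-\nu)\Psi(t)-vB\,\Psi'(t)=G(t)-\mathbb E\,G(\nu+\sqrt{vB}\,N).
$$
The last expectation is the main term of (12). So (13) proves the claim.

**Reweighting toward the exceptional images.** Fix $\beta>0$ so small that the term $O(\beta)$ in (12) is at most $\eta/4$. By compactness, choose $\zeta\le\eta/4$ such that $\gamma\in\mathcal U$ whenever $d(\gamma)\le D+\zeta$ and the first marginal of $\gamma$ is within $\zeta$ of $\mu$ in $W_1$.

Call an image *typical* if its pixel histogram is within $\zeta$ of $\mu$. By the Dvoretzky–Kiefer–Wolfowitz inequality, atypical images have probability $e^{-\Omega(n)}$. Let $\mathcal B$ be the set of typical images at which $T$ is $\zeta$-faithful and (9) fails. Put $c_1=\beta(a-a')/2$. It suffices to show that, for large $n$, the closure of $\mathcal B$ has probability less than $e^{-c_1\sqrt n}$.

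Suppose otherwise, and define
$$
H(x)=\exp\big(-\beta n\operatorname{dist}_\infty(x,\mathcal B)\big),\qquad
\mathbb E_H[\,\cdot\,]=\frac{\mathbb E[H(X)\,\cdot\,]}{\mathbb E\,H(X)} .
$$
The denominator is at least $e^{-c_1\sqrt n}$. Hence the event $\operatorname{dist}_\infty(X,\mathcal B)\ge(a-a')/\sqrt n$ has reweighted probability at most $e^{-c_1\sqrt n}$.

Using a countable dense subset of $\mathcal B$, choose $\hat X\in\mathcal B$ as a measurable function of $X$, within $(a-a')/\sqrt n$ of $X$ outside that event. Then $\|\hat X-X'\|_\infty\le a/\sqrt n$ with reweighted probability $1-o(1)$. Since (9) fails at $\hat X$,
$$
\mathbb E_H[T_{\hat X}f-T_{X'}f]\le\mathbb E_H\,\Theta_a(\hat X)-\eta+o(1). \tag{14}
$$

We now estimate the two terms on the left. The functions $\chi_\ell$ and $j$ are uniformly continuous. So in their arguments we may interchange $z,X,X'$ and $\hat X$ at a cost of $o(1)$.

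First let $Y\sim T_{\hat X}$, and condition on $(X,Y)$. The weight $H(X)$ is then constant, so (12) applies with $\beta=0$. By (10), and because $T$ is faithful at the typical image $\hat X$,
$$
\mathbb E_H\,T_{\hat X}f\ge\mathbb E_H\,\Phi\Big(\frac{a_0}2\sqrt{j(\gamma_{\hat X,Y})}\Big)-\zeta-o(1).
$$

Next let $Y\sim T_{X'}$, and condition on $(X',Y)$. By exchangeability, $X$ has the law of an attack started at $X'$, reweighted by $H(X)$. So (12) applies with the sign of $S_\ell$ reversed. By (10) and $\sum_\ell\chi_\ell\le1$,
$$
\mathbb E_H\,T_{X'}f\le\Phi\Big(-\frac{a_0}2\sqrt{\min j}\Big)+\frac\eta4+o(1).
$$

The left side of (14) is therefore at least $\mathbb E_H\Theta_a(\hat X)-3\eta/4-o(1)$. All error terms are uniform in $T$, so this contradicts (14) for $n\ge n_0$. ∎

### 4.3 Certified radius

We now finish the proof of Theorem 1.

**Part (c).** Apply Proposition 2 with $a=R+\eta$ and a constant function $j\equiv J'<J$. Then $\Theta_a=2\Phi(a\sqrt{J'}/2)-1$, which exceeds $\delta$ when $J'$ is close to $J$. With a small enough error in (9), we get $\mathrm{TV}_T(x,a/\sqrt n)>\delta$, and hence $\sqrt n\,r_T(x)\le a$.

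**Part (d).** By Proposition 1, compactness and lower semicontinuity, there is $\theta>0$ such that $\mathcal I(\gamma)\ge J+\theta$ for all $\gamma\in\Gamma_D$ with $W_1(\gamma,\gamma_{w^*})\ge\eta/2$.

Given $0<J'<J$, choose a continuous $j$ with values in $[J',J'+\theta]$. Let it equal $J'$ within distance $\eta/2$ of $\gamma_{w^*}$ and $J'+\theta$ at distance $\eta$ or more. Then $j<\mathcal I$ on $\Gamma_D$. If the conclusion of (d) fails at $x$, then
$$
\Theta_a(x)\ge2\Phi\Big(\frac{a\sqrt{J'}}2\Big)-1+\eta\Big[\Phi\Big(\frac{a\sqrt{J'+\theta}}2\Big)-\Phi\Big(\frac{a\sqrt{J'}}2\Big)\Big].
$$
At $a=R$ and $J'=J$, the right side is strictly larger than $\delta$. It remains so for some $a<R$ and $J'<J$. Proposition 2 then gives $\sqrt n\,r_T(x)\le a$ outside its exceptional set. Decreasing $\zeta$ below $R-a$ proves (d).

**Part (b).** Fix a rule $w$ and images with $\|x'-x\|_\infty\le a/\sqrt n$. Let $Y$ be the output of the rule on $x$, and put $\Lambda_i=\log\big(w_{Y_i}(x_i')/w_{Y_i}(x_i)\big)$. These variables are independent and of size $O(n^{-1/2})$. Since $\mathbb Ee^{\Lambda_i}=1$, we have $\mathbb E\Lambda_i=-\frac12\mathbb E\Lambda_i^2+O(n^{-3/2})$. Also,
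$$
\sum_i\mathbb E\Lambda_i^2=t^2+o(1),\qquad t^2=\sum_i(x_i'-x_i)^2I_w(x_i).
$$
By Lindeberg's theorem, $\Lambda=\sum_i\Lambda_i$ is asymptotically normal with mean $-t^2/2$ and variance $t^2$. The total variation distance between the two output laws is thus
$$
\mathbb E(1-e^\Lambda)_+=2\Phi(t/2)-1+o(1)
\le2\Phi\Big(\frac a2\Big(\frac1n\sum_iI_w(x_i)\Big)^{1/2}\Big)-1+o(1), \tag{15}
$$
uniformly in $x$ and $x'$.

For each fixed rule, the sample averages of $d_w$ and $I_w$ in the first stage differ from their averages over all pixels by $o(1)$ in probability, uniformly in $x$. This follows from Chebyshev's inequality and uniform continuity. Choose $M_n\to\infty$ so slowly that these errors, and the errors in (15) for $a\le M_n$, vanish simultaneously for the first $M_n$ rules. This choice does not involve $p$.

Let $J'>J$. The convex function $J(\cdot)$ is continuous at $D$, so Proposition 1 gives a rule with distortion strictly below $D$ and cost strictly below $J'$. By polynomial approximation of the functions $\log w_c$ in $C^1$, some listed rule has the same two properties.

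Suppose that the pixel histogram of $x$ converges to $\mu$. With probability $1-o(1)$, that listed rule is kept. The chosen rule then has pixel averages of $d_w$ and $I_w$ at most $D+o(1)$ and $J'$ respectively. Hoeffding's inequality gives faithfulness.

As in [1, Proposition 1], the KL divergence between the first stages on $x$ and $x'$ is at most $sa^2/(2n\tau^2)=O(n^{-1/4})$. Pinsker's inequality and (15) give
$$
\mathrm{TV}_{T^{\rm ad}}(x,a/\sqrt n)\le2\Phi(a\sqrt{J'}/2)-1+o(1).
$$
For any $a<R$, this is eventually below $\delta$ if $J'$ is close to $J$. The histogram of $X$ converges to $\mu$ in probability, which proves (b). ∎

## 5 Examples

**The size of the exceptional set.** Round each pixel deterministically to a grid of spacing at most $\sqrt D$. This transformation is faithful at every image. It certifies the radius $a/\sqrt n$ whenever no pixel is within $a/\sqrt n$ of a rounding threshold. For any fixed $a$, that event has probability $e^{-O(\sqrt n)}$. So the order $\sqrt n$ in Theorem 1 cannot be improved.

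**Gaussian noise and RandDisc.** Clipped Gaussian noise does not have a finite palette. By (3), every optimal weight has derivative zero at $0$. For RandDisc with two or more fixed centers, the darkest color has weight $\Phi((t-x)/\sigma)$ for some threshold $t$, and this derivative is nonzero. So neither defense has joint law $\gamma_{w^*}$. By Theorem 1(d), for every $p$ and every fixed choice of parameters with distortion at most $D$, both lose a constant factor in radius. The two-stage design of RandDisc is optimal, but its assignment probabilities are not.

**Clustered colors.** Suppose that two clusters are separated by an interval $U$ of low density. Assign two colors with probabilities $\cos^2\vartheta$ and $\sin^2\vartheta$, where $\vartheta$ rises from $0$ to $\pi/2$ across $U$ with $\vartheta'$ proportional to $1/p$. Inequality (2) remains valid for these weights, and their cost is $4\int\vartheta'^2p=\pi^2/\int_Up^{-1}$. Whenever their distortion is at most $D$,
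$$
R\ge\frac{q_\delta}\pi\Big(\int_U\frac{dx}{p(x)}\Big)^{1/2}.
$$
Gaussian noise of variance $D$ certifies the constant $q_\delta\sqrt D$. The gain from discretization is therefore unbounded as the interval between the clusters empties.

**Arbitrary scenes.** Call $T$ *position-blind* if it commutes with permutations of the pixels. Gaussian noise, bit-depth reduction, grayscale RandDisc and $T^{\rm ad}$ are all position-blind.

Write $p=\sum_{l=1}^L\pi_lp_l$ as a finite mixture with positive weights. Let a scene assign a label $l_i$ to each pixel, in any spatial arrangement, with label frequencies $\pi_l+O(n^{-1/2})$. Draw $X_i\sim p_{l_i}$ independently, as a model of texture or sensor noise. Theorem 1 then holds for this $X$ and all position-blind $T$, with a smaller $c_0$.

Indeed, part (b) uses only the convergence of the histogram. The set of faithful images violating (c) or (d) is invariant under permutations. Its probability is therefore the same as under independent labels conditioned on their counts. That conditioning event has probability $n^{-O(1)}$, which is absorbed by $e^{-c_0\sqrt n}$.

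## 6 Discussion

The closest sharp results concern additive noise in differential privacy. Dong, Su and Zhang [8] use the Cramér–Rao inequality to show that Gaussian noise is optimal within a class of high-dimensional additive mechanisms. Wei, Bienstock and Polychroniadou [9] prove its asymptotic optimality among additive mechanisms in a high-privacy regime. On the whole real line, Alghamdi et al. [10] show that continuous additive noise minimizes the worst-case KL divergence. For bounded pixels, Theorem 1 shows that the optimum is discrete.

Average Fisher information has been used as an information cost by Hébert and Woodford [12] and as a robustness penalty by Pensia, Jog and Loh [13]. Its connection with Schrödinger equations in noise design appears in [11]. Deriving discreteness from analyticity goes back to Smith [14], and is known for mutual information in rate–distortion theory [15] and rational inattention [16]. Dytso et al. [17] bound alphabet sizes by counting complex zeros. Our test statistic belongs to the family of fingerprinting and score attacks [18, 19]. To our knowledge, the finite and unique optimum in Proposition 1, the image-by-image bound in Proposition 2, and the characterization in Theorem 1(d) are new.

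The results have limits. They are asymptotic, concern real-valued pixels, and measure utility by distortion rather than by the accuracy of a particular classifier. A defense that exploits spatial correlation, such as the down-sampling in [1], can do better on structured scenes. Our proof of finiteness uses an ordinary differential equation, and we have not extended it to correlated color channels. Finally, any $k$ colors incur distortion at least $1/(12k^2\max p^2)$. So the size of the optimal palette is between orders $D^{-1/2}$ and $D^{-1}$, and its exact growth remains open.
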